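\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\joint}{\textsc{Joint}}
\newcommand{\sjoint}{\textsc{ShiftJoint}}
\newcommand{\refine}{\textsc{Refine}}

\title{One Differentially Private Ranking For Every Top-$k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
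\maketitle

\begin{abstract}
We determine how accurate each position of a top-$k$ sequence can be under pure differential privacy. Given $d$ items and tolerances $1\le\tau_1\le\cdots\le\tau_k$, the smallest privacy parameter that allows count error $\tau_i$ at every rank $i$ is, up to absolute constants,
\[
\sum_{n=1}^d\frac1n\max_{i\le\min(n,k)}\frac{i}{\tau_i}.
\]
In particular, one $\eps$-differentially private ranking of all items has error $O(i\log(d)/\eps)$ at every rank $i$. Relative to the optimal error for a known $k$, serving every $k$ at once costs a factor of $\Theta(\log\log(d))$, and serving every $k\le d^{0.99}$ costs a constant factor. The upper bound is built on a joint exponential mechanism with randomly shifted tolerances and takes expected time $O(dk\log(k)+d\log(d))$.
\end{abstract}

\section{Introduction}

In top-$k$ selection, users vote for any number of $d$ items, and an analyst wants the $k$ most popular items in order. Without privacy, the choice of $k$ hardly matters, since one sorted list answers the question for every $k$. Under differential privacy (DP)~\cite{DMNS06}, the choice of $k$ sets the accuracy of the whole list. The joint exponential mechanism of Gillenwater, Joseph, Mu\~noz Medina, and Ribero~\cite{GJMR22}, called \joint, guarantees that the count of its $i^{th}$ item is at most $O(k\log(d)/\eps)$ below the true $i^{th}$ count. The bound is the same at rank $1$ as at rank $k$, and the error at rank $1$ really can grow linearly with $k$ (Example~\ref{ex:fixed}). Publishing a longer list thus harms a reader who only looks at its beginning.

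The standard remedy is to divide the privacy budget unevenly. Peeling~\cite{BLST10,DR19} selects one item per round, and giving round $i$ a budget proportional to $1/i$ yields error $O(i\log(k)\log(d)/\eps)$ at rank $i$. Running a top-$k$ mechanism on batches of doubling size gives the same bound. We ask whether the factor $\log(k)$ is necessary. More generally, which combinations of errors at the different ranks can one private sequence attain?

\subsection{Our Contributions}

We answer this question up to constants for all $d$, all $k$, and all nondecreasing tolerances.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Let $1\le\tau_1\le\cdots\le\tau_k$. The smallest $\eps$ for which an $\eps$-DP mechanism has error at most $\tau_i$ at each rank $i$ is $\Theta(K(\tau))$, where
\[
K(\tau)=\sum_{n=1}^d\frac1n\max_{i\le\min(n,k)}\frac{i}{\tau_i}.
\]
\end{theorem}

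The upper bound controls two-sided error at all ranks simultaneously. The lower bound applies even to mechanisms that only control one-sided error at each rank separately. Section~\ref{sec:compare} draws three consequences.
\begin{enumerate}
\item One ranking has error $O(i\log(d)/\eps)$ at every rank $i$. Each of its prefixes therefore satisfies, up to a constant, the guarantee that \joint{} gives when the entire budget is spent on that prefix.
\item The optimal error for a known $k$ is $\Theta(k\log(ed/k)/\eps)$. One ranking can match this within a constant factor for all $k\le d^{0.99}$. For all $k\le d$, the best possible factor is $\Theta(\log\log(d))$.
\item Peeling and doubling lose a factor of $\Omega(\log(k))$ under every division of the budget that is fixed in advance.
\end{enumerate}

The saving has a simple source. The $\log(d)$ in a selection bound pays for rejecting a large crowd of items whose counts are just outside the tolerance. A fixed division of the budget makes this payment once for every scale of tolerance. But counts fall with the rank while tolerances rise, so any one crowd is just outside the tolerance at only a constant number of scales. A joint mechanism can pay for it once.

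Our results are asymptotic. We have not optimized the constants, which are large, and we report no experiments.

\subsection{Related Work}

Peeling is due to Bhaskar et al.~\cite{BLST10}, and Durfee and Rogers~\cite{DR19} gave a one-shot implementation. Gillenwater et al.~\cite{GJMR22} introduced \joint. We build on their signed utility, their product formula for counting sequences, and their use of $k$-way merging. Wu and Zhang~\cite{WZ24} gave a faster mechanism with the same asymptotic error. Shekelyan and Loukides~\cite{SL22} select an unordered set in one step, with error of order $\log\binom dk/\eps$, and Section~\ref{sec:two} uses one of their losses in a subroutine. All of these guarantees concern a single $k$, as does the recent unknown-domain work of Dick, Joseph, and Raman~\cite{DJR26}. Zhu and Wang~\cite{ZW22} let the mechanism choose a $k$ at which the counts have a large gap, which does not serve a reader who wants a different $k$. We know of no earlier rank-dependent bound better than the one from uneven composition.

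Lower bounds for a single $k$ follow from packing~\cite{HT10} under pure DP, and were proved for approximate DP by Bafna and Ullman~\cite{BU17} and Steinke and Ullman~\cite{SU17}. Applying such a bound to each prefix cannot show any cost for serving several prefixes at once. Our lower bound instead adds up contributions from different scales. It correlates the output with the score function of a prior, in the spirit of~\cite{SU17} and the score attack of Cai, Wang, and Zhang~\cite{CWZ23}. We credit other standard tools where we use them.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Notation.} We write $[m]$ for $\{1,\ldots,m\}$ and $H_m$ for $\sum_{n\le m}1/n$. Running times take the counts as input and charge unit cost for arithmetic and for draws from standard distributions.

\begin{definition}
There are $d\ge2$ items. A \emph{dataset} $D$ is a finite multiset of users, each of which is a vector in $\{0,1\}^d$. The sum of these vectors is the count vector $x$, and $c_1\ge\cdots\ge c_d$ are its entries in sorted order. A \emph{sequence} $S=(s_1,\ldots,s_k)$ consists of $k\le d$ distinct items. Its \emph{signed error} and \emph{inversion error} at rank $i$ are
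\[
\err_i=c_i-x_{s_i}\qquad\text{and}\qquad
\inv_i=\max_{a\notin\{s_1,\ldots,s_{i-1}\}}x_a-x_{s_i}.
\]
\end{definition}

The prefix of length $m$ has signed maximum error $\max_{i\le m}\err_i$ and $\ell_\infty$ error $\max_{i\le m}|\err_i|$. Its $m$-relative error $\max_{i\le m}(c_m-x_{s_i})$ lies between $\err_m$ and its signed maximum error. Inversion error controls all three.

\begin{lemma}
\label{lem:errors}
For every $i$, $|\err_i|\le\max_{j\le i}\inv_j$.
\end{lemma}
\begin{proof}
One of the top $i$ items is missing from $s_1,\ldots,s_{i-1}$, so $\err_i\le\inv_i$. Some $j\le i$ has $x_{s_j}\le c_i$, so $-\err_i\le x_{s_i}-x_{s_j}\le\inv_j$.
\end{proof}

A bound on the maximum error of a prefix also applies to all shorter prefixes. We therefore consider nondecreasing tolerances.

\begin{definition}
A \emph{profile} is a list of reals $1\le\tau_1\le\cdots\le\tau_k$. For $n\in[d]$, let $w(n)=\max_{i\le\min(n,k)}i/\tau_i$. The \emph{cost} of the profile is $K=K(\tau)=\sum_{n=1}^dw(n)/n$.
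\end{definition}

If $k=d$ and $\tau_i/i$ is nonincreasing, then $K=\sum_i1/\tau_i$, and the condition $K=O(\eps)$ resembles Kraft's inequality.

Our mechanisms round the profile. Let $t_i$ be the largest power of two with $t_i\le\tau_i$. Let $T_1<\cdots<T_L$ be the distinct values of the $t_i$, which we call \emph{scales}, and let $m_j$ be the largest $i$ with $t_i=T_j$. Note that $m_j\ge j$.

\begin{lemma}
\label{lem:cost}
1) $w(n)$ is nondecreasing and $w(n)/n$ is nonincreasing, 2) $i/t_i\le2w(n)$ for $i\le\min(n,k)$, 3) $\sum_i1/t_i\le2K$, and 4) $\sum_jm_j/T_j\le4K$.
\end{lemma}
\begin{proof}
Clearly $w$ is nondecreasing. If $n<i\le\min(n',k)$, then $i/\tau_i\le n'/\tau_n\le(n'/n)w(n)$, which gives the rest of 1). Claim 2) holds because $t_i>\tau_i/2$. Taking $n=i$ in 2), dividing by $i$, and summing gives 3). Finally, $\sum_jm_j/T_j=\sum_i\sum_{j:T_j\ge t_i}1/T_j\le\sum_i2/t_i$.
\end{proof}

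We turn to privacy.

\begin{definition}[\cite{DMNS06}]
Two datasets are \emph{neighbors} if one is the other plus a single user. A mechanism $M$ is \emph{$\eps$-DP} if $\Prob[M(D)\in A]\le e^\eps\,\Prob[M(D')\in A]$ for all neighbors $D,D'$ and all events $A$.
\end{definition}

We use two standard properties. By group privacy, adding or removing $h$ users changes probabilities by a factor of at most $e^{h\eps}$. By composition, if step $j$ of an algorithm is $\eps_j$-DP for every fixed outcome of the earlier steps, then the algorithm is $(\sum_j\eps_j)$-DP. A function has \emph{sensitivity} $1$ if its values on neighbors differ by at most $1$.

\begin{lemma}[Exponential mechanism~\cite{MT07}]
\label{lem:em}
If $u(\cdot,S)$ has sensitivity $1$ for every $S$, then drawing $S$ with probability proportional to $\exp(\eps u(D,S)/2)$ is $\eps$-DP.
\end{lemma}

\section{A Joint Exponential Mechanism With Shifted Tolerances}
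\label{sec:joint}

Given a profile, draw $V$ uniformly from $\{0,\ldots,t_k-1\}$ and define \emph{offsets}
\[
o_i=t_i+(V\bmod t_i).
\]
Then $t_i\le o_i<2t_i$. The offsets are nondecreasing, because either $t_{i+1}=t_i$ or $t_{i+1}\ge2t_i$. Our utility function penalizes only the error in excess of the offsets:
\[
u_V(D,S)=-\max\Big\{0,\ \max_{i\in[k]}(\err_i-o_i)\Big\}.
\]
The mechanism \sjoint{} draws $V$ and then runs the exponential mechanism with utility $u_V$.

\paragraph{Discussion of $u_V$.} With all offsets equal to zero, $u_V$ is the utility of \joint. Offsets let later ranks make larger errors for free. Fixed offsets do not suffice, however. A dataset can place many items just outside the tolerances of later ranks, so that the mechanism prefers a low utility, and a low utility permits large errors at rank $1$ as well. The shift $V$ makes such an alignment unlikely, much as randomly shifted dyadic grids do in geometric approximation~\cite{A98}.

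\begin{theorem}
\sjoint{} is $\eps$-DP.
\end{theorem}
\begin{proof}
A new user raises each of $c_i$ and $x_{s_i}$ by $0$ or $1$, so $u_V$ has sensitivity $1$. Lemma~\ref{lem:em} applies for each value of $V$, and $V$ is independent of the data.
\end{proof}

\begin{theorem}
\label{thm:utility}
Suppose $\kappa=72K(\tau)/\eps\le1$. On every dataset, with probability at least $1-\kappa(2+\ln(1/\kappa))$, the output of \sjoint{} has $\err_i<2t_i\le2\tau_i$ for all $i\in[k]$. This probability exceeds $9/10$ when $\eps\ge5000K(\tau)$.
\end{theorem}

We first describe the sampler, since the proof of Theorem~\ref{thm:utility} uses the same counts.

\subsection{Efficiently Sampling \sjoint}

Fix $D$ and $V$. For an integer \emph{radius} $r\ge0$, let $N(r)$ be the number of sequences with utility at least $-r$. In such a sequence, $s_i$ can be any unused item with count at least $c_i-o_i-r$. Let $F_i(r)\ge i$ be the number of items that meet this threshold. The thresholds are nonincreasing in $i$, so $s_1,\ldots,s_{i-1}$ are among these items. As in~\cite{GJMR22}, we obtain
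\begin{equation}
\label{eq:product}
N(r)=\prod_{i=1}^k\big(F_i(r)-i+1\big).
\end{equation}
A \emph{pair} is a tuple $(i,n)$ with $i\le k$ and $i<n\le d$. We give it \emph{location} $c_i-c_n-o_i$ and \emph{weight}
\[
g(i,n)=\ln\frac{n-i+1}{n-i}\le\frac1{n-i}.
\]
The location of $(i,n)$ lies in $[r]$ exactly when $F_i(0)<n\le F_i(r)$. Telescoping each factor of~\eqref{eq:product} gives
\begin{equation}
\label{eq:growth}
\ln\frac{N(r)}{N(0)}=\text{total weight of the pairs with location in }[r].
\end{equation}

\begin{algorithm}[h]
\caption{Sampling \sjoint}
\label{alg:joint}
\begin{enumerate}
\item Sort the counts, draw $V$, and compute the offsets.
\item Draw a radius $r\ge0$ with probability proportional to $N(r)e^{-\eps r/2}$.
\item For $i=1,\ldots,k$, draw $s_i$ uniformly from the unused items with count at least $c_i-o_i-r$.
\end{enumerate}
\end{algorithm}

\begin{lemma}
\label{lem:sampler}
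Algorithm~\ref{alg:joint} samples \sjoint{} in time $O(dk\log(k)+d\log(d))$ and space $O(dk)$.
\end{lemma}
\begin{proof}
Step 3 is uniform over the $N(r)$ sequences of utility at least $-r$. Given $V$, a sequence of utility $u$ therefore has probability proportional to $\sum_{r\ge-u}e^{-\eps r/2}$, and hence to $e^{\eps u/2}$.

For each $i$, the locations are nondecreasing in $n$, so a $k$-way merge sorts all pairs by location. By~\eqref{eq:growth}, one scan then finds the at most $dk+1$ intervals on which $N$ is constant and the value of $N$ on each. The probability of an interval is a geometric sum, and Step 3 depends only on the interval drawn. Step 3 takes time $O(dk)$.
\end{proof}

\begin{example}[Fixed offsets fail]
\label{ex:fixed}
Fix any integer offsets $0\le o_1\le\cdots\le o_k$, such as the zero offsets of \joint. Let $k<d$, $\eps\le1$, and $R=\lfloor k/\eps\rfloor$, and take counts with $c_i-c_{i+1}=o_i+R$ for $i\le k$. Then $N(r)=1$ for $r<R$, and $N(r)\ge2^k\ge e^{\eps R/2}$ for $r\ge R$. The radius is thus at least $R$ with probability at least $1/2$, in which case $s_1$ is uniform over two or more items. So $\err_1\ge\lfloor k/\eps\rfloor$ with probability at least $1/4$.
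\end{example}

\subsection{Bounding the Number of Sequences}

We will show that, for most $V$, the sum in~\eqref{eq:growth} is $O(Kr)$ for all $r$ at once. The first lemma bounds the weight of the pairs whose count difference is of a given order.

\begin{lemma}
\label{lem:band}
Let $T>0$, and let $q$ and $m$ be positive integers. The pairs with $n\le m$ and $T<c_i-c_n\le qT$ have total weight at most $(q+1)m\ln2$.
\end{lemma}
\begin{proof}
Let $I$ and $J$ be sets of ranks such that all of $I$ precedes all of $J$. The $p^{th}$ largest element of $I$ and the $p'^{\,th}$ smallest element of $J$ differ by at least $p+p'-1$. The pairs in $I\times J$ therefore have weight at most
\[
\sum_{p=1}^{|I|}\sum_{p'=1}^{|J|}\ln\frac{p+p'}{p+p'-1}=\ln\binom{|I|+|J|}{|I|}\le(|I|+|J|)\ln2.
\]
Now put each rank $n\le\min(m,d)$ in bucket $\lfloor c_n/T\rfloor$. If a pair in the statement has $i$ in bucket $b$, then $n$ is in one of buckets $b-q,\ldots,b-1$. Apply the bound with $I$ equal to bucket $b$ and $J$ equal to the union of these $q$ buckets, and sum over $b$. Each rank is counted at most $q+1$ times.
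\end{proof}

Call a pair \emph{near} if $t_i<c_i-c_n\le4t_i$ and \emph{far} if $c_i-c_n>4t_i$. These classes do not depend on $V$. Since $o_i\ge t_i$, every pair with a positive location belongs to one of them.

\subsubsection{Far Pairs}

\begin{lemma}
\label{lem:far}
For every $V$ and $r$, the far pairs with location in $[r]$ have total weight at most $13Kr$.
\end{lemma}
\begin{proof}
Fix a power of two $T$, and consider the far pairs with $T<c_i-c_n\le2T$, assuming there are any. Each has $4t_i<2T$ and hence $t_i\le T/4$. Let $m\le k$ be the largest rank with $t_m\le T/4$, so that $i\le m$. By Lemma~\ref{lem:cost}, $m/t_m\le\sum_{i\le m}1/t_i\le2K$, so $m\le KT/2$.

By Lemma~\ref{lem:band}, the pairs with $n\le2m$ have weight at most $6m\ln2\le2.1KT$. A pair with $n>2m$ has weight at most $2/n$, so these pairs have total weight at most
\[
\sum_{n>2m}\frac{2m}{n}\le4t_m\sum_{n>2m}\frac{w(n)}n\le KT.
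\]

Finally, a far pair has $o_i<2t_i<(c_i-c_n)/2$. If its location is at most $r$, then $T<c_i-c_n<2r$. The powers of two below $2r$ sum to less than $4r$, so the total weight is at most $3.1K\cdot4r\le13Kr$.
\end{proof}

\subsubsection{Near Pairs}

A near pair takes any given location with probability at most $1/t_i$. The next lemma sums these contributions. Its second case is where we use that an item is just outside the tolerance at only a constant number of scales.

\begin{lemma}
\label{lem:near}
$\sum_{(i,n)\text{ near}}g(i,n)/t_i\le36K$.
\end{lemma}
\begin{proof}
First consider near pairs with $n\le2i$. Those with $t_i=T_j$ have $n\le2m_j$, so their weight is at most $10m_j\ln2\le7m_j$ by Lemma~\ref{lem:band}. These pairs contribute at most $7\sum_jm_j/T_j\le28K$.

Next consider near pairs with $n>2i$, each of which has weight at most $2/n$. Fix $n$, let $I$ be the set of $i$ that form such a pair with $n$, and, if $I$ is nonempty, let $i^*=\max I$. Every $i\in I$ satisfies
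\[
4t_i\ge c_i-c_n\ge c_{i^*}-c_n>t_{i^*}.
\]
Both $t_i$ and $t_{i^*}$ are powers of two, so $t_i\ge t_{i^*}/2$. Hence $\sum_{i\in I}1/t_i\le2i^*/t_{i^*}\le4w(n)$. These pairs contribute at most $\sum_n8w(n)/n=8K$.
\end{proof}

A union bound over radii would lose a logarithmic factor. We use the one-sided Hardy--Littlewood maximal inequality instead, and include its standard covering proof.

\begin{lemma}
\label{lem:maximal}
Let $\mu\colon\Z\to[0,\infty)$ have period $P$ and average value $\bar\mu$, and let
\[
\Lambda(v)=\sup_{r\ge1}\frac1r\sum_{z=v+1}^{v+r}\mu(z).
\]
If $V$ is uniform on $\{0,\ldots,P-1\}$, then $\Prob[\Lambda(V)>\lambda]\le\bar\mu/\lambda$ for every $\lambda>0$.
\end{lemma}
\begin{proof}
Call $v$ bad if $\Lambda(v)>\lambda$, and fix a witness $r(v)$ for each bad $v$. By periodicity, we may take all witnesses to be at most some $R$. Scan $v=0,\ldots,M-1$, jumping from each bad $v$ that we meet to $v+r(v)$. The intervals $[v,v+r(v))$ of these jumps are disjoint and cover every bad point in $[0,M)$. The number of such points is therefore at most $\lambda^{-1}\sum_{z=1}^{M+R}\mu(z)$. Divide by $M$ and let $M\to\infty$.
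\end{proof}

\subsubsection{Overall Utility Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Let $\mu(z)$ be the total weight of the near pairs with $c_i-c_n\equiv z\pmod{t_i}$. This function has period $t_k$ and does not depend on $V$. Its average is at most $36K$ by Lemma~\ref{lem:near}. Since $o_i\equiv V\pmod{t_i}$, a near pair with location $y$ is counted in $\mu(V+y)$. Combining this with~\eqref{eq:growth} and Lemma~\ref{lem:far} gives
\[
N(r)\le N(0)\exp\big((13K+\Lambda(V))r\big)\qquad\text{for all }r\ge0.
\]
Fix $V$, let $\gamma=2(13K+\Lambda(V))/\eps$, and suppose that $\gamma<1$. The normalizing constant of the exponential mechanism is
\[
\sum_Se^{\eps u_V(D,S)/2}=(1-e^{-\eps/2})\sum_{r\ge0}N(r)e^{-\eps r/2}
\le N(0)\,\frac{1-e^{-\eps/2}}{1-e^{-(1-\gamma)\eps/2}}\le\frac{N(0)}{1-\gamma},
\]
where the last step uses the concavity of $1-e^{-y}$. Thus, for every $V$, the output has nonzero utility with probability at most $\min(1,\gamma)$. By Lemma~\ref{lem:maximal}, $\Prob[2\Lambda(V)/\eps>y]\le\kappa/y$, so
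\[
\E[\min(1,\gamma)]\le\frac{26K}{\eps}+\int_0^1\min\Big(1,\frac\kappa y\Big)\,dy\le\kappa\Big(2+\ln\frac1\kappa\Big).
\]
An output of utility zero has $\err_i\le o_i<2t_i$ for all $i$.
\end{proof}

\section{From Signed Error to Two-Sided Error}
\label{sec:two}

Like \joint, \sjoint{} may list a high-count item late or omit it. This section repairs that at a constant-factor cost. We search for the high-count items with a decreasing chain of candidate sets, estimate the counts of all candidates, and sort. The chain only uses scales at which the counts drop sharply, because only there can it shrink without losing an item needed at an earlier rank. Write $b_j=c_{m_j}$ for the count at the last rank of scale $j$.

\begin{algorithm}[h]
\caption{\refine}
\label{alg:refine}
\begin{enumerate}
\item Run \sjoint{} with privacy parameter $5000K$ to get a sequence $A$.
\item Mark scale $1$. For $j\ge2$, add Laplace noise of scale $T_j/(4m_j)$ to $b_{j-1}-b_j$, and mark $j$ if the result exceeds $2T_j$.
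\item Start with $Q=[d]$. For each marked $j$ in decreasing order, draw $Q_j\subseteq Q$ of size $m_j$ with probability proportional to
\[
\exp\Big(-\eta_j\max_{a\in Q\setminus Q_j}x_a\Big),\qquad\eta_j=\frac1{T_j}\Big(\ln\binom{|Q|}{m_j}+4m_j\Big),
\]
and replace $Q$ by $Q_j$. If $|Q|=m_j$, take $Q_j=Q$. For unmarked $j$, let $Q_j=\emptyset$.
\item For each $j$, let $R_j$ consist of $Q_j$ and the first $m_j$ items of $A$. Draw $z\in\mathbb{R}^{R_j}$ with density proportional to $\exp(-12m_j\|z\|_\infty/T_j)$, and set $y_{j,a}=x_a+z_a$ for $a\in R_j$.
\item Let $\low(a)=\max_{j:a\in R_j}(y_{j,a}-T_j)$, or $-\infty$ if there is no such $j$. Output the $k$ items with the largest values of $\low$, in decreasing order.
\end{enumerate}
\end{algorithm}

Step 3 uses a subset loss of Shekelyan and Loukides~\cite{SL22}, and Step 4 is the $\ell_\infty$-norm mechanism~\cite{HT10,SU16}.

\begin{lemma}
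\label{lem:refine_privacy}
\refine{} is $5108K$-DP and takes time $O(dk\log(k)+d\log(d))$.
\end{lemma}
\begin{proof}
\textbf{Privacy}: Each $b_{j-1}-b_j$ has sensitivity $1$, and a user moves $x$ by at most $1$ in the $\ell_\infty$ norm. Steps 2 and 4 together thus cost at most $16\sum_jm_j/T_j\le64K$.

For Step 3, fix the marks, which determine $|Q|$ in every round. Round $j$ is $2\eta_j$-DP by Lemma~\ref{lem:em}. Using $\binom nm\le(en/m)^m$ and Lemma~\ref{lem:cost},
\[
\eta_j\le\frac{5m_j}{T_j}+\frac{m_j}{T_j}\ln\frac{|Q|}{m_j}\le\frac{5m_j}{T_j}+\sum_{n=m_j}^{|Q|-1}\frac{2w(n)}n.
\]
The ranges of summation in different rounds are disjoint, so $\sum_j\eta_j\le22K$ for every choice of marks. The total cost is $(5000+64+44)K$.

\textbf{Runtime}: In Step 3, list $Q$ by decreasing count. For $p\in[m_j+1]$, there are $\binom{|Q|-p}{m_j-p+1}$ subsets whose first omitted item is the $p^{th}$, and they are equally likely. Drawing $p$ and then a uniform subset of this type takes time $O(d)$. Step 4 also takes time $O(d)$ per scale, since its noise is a uniform point of a cube with a Gamma-distributed radius. There are at most $k$ scales, and Lemma~\ref{lem:sampler} covers Step 1.
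\end{proof}

\begin{lemma}
\label{lem:refine_utility}
With probability at least $3/4$, the output of \refine{} has $\inv_i\le10t_i$ for all $i\in[k]$.
\end{lemma}
\begin{proof}
Step 1 satisfies the bound of Theorem~\ref{thm:utility} with probability at least $9/10$. For each scale $j$, each of the following fails with probability at most $e^{-4m_j}\le e^{-4j}$.
\begin{itemize}
\item The noise in Step 2 has magnitude at most $T_j$. This is the Laplace tail bound.
\item Round $j$ of Step 3 discards only items with count at most $b_j+T_j$. Indeed, the best subset discards only counts at most $b_j$, so the failure probability is at most $\binom{|Q|}{m_j}e^{-\eta_jT_j}$.
\item The noise in Step 4 has $\|z\|_\infty\le T_j$. Indeed, $\|z\|_\infty$ is Gamma distributed with shape $|R_j|\le2m_j$ and rate $12m_j/T_j$. Markov's inequality applied to $\exp(6m_j\|z\|_\infty/T_j)$ bounds the failure probability by $2^{2m_j}e^{-6m_j}$.
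\end{itemize}
The total failure probability is at most $1/10+3\sum_{j\ge1}e^{-4j}<1/4$. Assume that nothing fails. Then $\low(a)\le x_a$ for every item, and $\low(a)\ge x_a-2T_j$ for $a\in R_j$.

Fix a rank $i$, let $T_{j_0}=t_i$, and fix an item $a\notin\{s_1,\ldots,s_{i-1}\}$. It suffices to find an item $a'\notin\{s_1,\ldots,s_{i-1}\}$ with $\low(a')\ge x_a-10t_i$, because $x_{s_i}\ge\low(s_i)\ge\low(a')$.

Suppose first that $x_a\le c_i+6t_i$. One of the first $i$ items of $A$ is not among $s_1,\ldots,s_{i-1}$; call it $a'$. It has count at least $c_i-2t_i$ and belongs to $R_{j_0}$. Hence $\low(a')\ge c_i-4t_i\ge x_a-10t_i$.

Suppose instead that $x_a>c_i+6t_i\ge b_{j_0}+6T_{j_0}$. Let $j\le j_0$ be the least scale with $x_a>b_j+6T_j$. If $j\ge2$, minimality gives
\[
b_{j-1}-b_j>6(T_j-T_{j-1})\ge3T_j.
\]
So $j$ is marked, whether or not $j=1$. Every marked $j'>j$ has $b_{j'-1}-b_{j'}>T_{j'}$, and therefore
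\[
x_a>b_j\ge b_{j'-1}>b_{j'}+T_{j'}.
\]
Thus $a$ survives all of these rounds and also round $j$, so $a\in Q_j$. Then $\low(a)\ge x_a-2t_i$, and we take $a'=a$.
\end{proof}

We can now state the full upper bound. Its tail estimate comes from repeating until a private test passes, an idea of Liu and Talwar~\cite{LT19}.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C\ge1$ with the following property. For every profile $\tau$ and every $\eps\ge CK(\tau)$, there is an $\eps$-DP mechanism with expected running time $O(dk\log(k)+d\log(d))$ such that, on every dataset:
\begin{enumerate}
\item with probability at least $3/4$, $\max(|\err_i|,\inv_i)\le\tau_i$ for all $i\in[k]$, and
\item for each $\beta\in(0,1)$, with probability at least $1-\beta$, $\max(|\err_i|,\inv_i)\le\tau_i+4\ln(1/\beta)/\eps$ for all $i\in[k]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ run \refine{} on the counts $10x$, and take $C=40\cdot5108$. By Lemma~\ref{lem:refine_privacy} and group privacy, $M$ is $(\eps/4)$-DP. The function
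\[
\xi(D,S)=\max\Big\{0,\ \max_i(\inv_i-\tau_i)\Big\}
\]
has sensitivity $1$. By Lemma~\ref{lem:refine_utility}, $\xi(D,M(D))=0$ with probability at least $3/4$.

Repeatedly draw $S\sim M(D)$ and accept it with probability $e^{-\eps\xi(D,S)/4}$. Release only the first accepted sequence. The expected number of draws is at most $4/3$, and the output has probability proportional to
\[
q_D(S)=\Prob[M(D)=S]\,e^{-\eps\xi(D,S)/4}.
\]
Between neighbors, both $q_D(S)$ and $\sum_Sq_D(S)$ change by a factor of at most $e^{\eps/2}$, so the output is $\eps$-DP. Since $3/4\le\sum_Sq_D(S)\le1$, the output has $\xi=0$ with probability at least $3/4$. For $r\ge0$, it has $\xi>r$ with probability at most $\frac43\cdot\frac14e^{-\eps r/4}\le e^{-\eps r/4}$. Lemma~\ref{lem:errors} transfers these bounds to $|\err_i|$.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
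There is an absolute constant $C'$ with the following property. Let $\tau$ be a profile, and let $M$ be an $\eps$-DP mechanism with $\Prob[\err_i\le\tau_i]\ge3/4$ for every dataset and every $i\in[k]$. Then $\eps\ge K(\tau)/C'$.
\end{theorem}

The mechanism may inspect the entire dataset and need not be efficient. The theorem places no limit on the number of users, and our hard datasets have exponentially many in $d$.

The proof stacks independent selection problems at different ranks, with counts drawn from a prior with exponential tails. An accurate mechanism selects items from the upper tails. Removing one user who voted for exactly the selected items then makes the counts more likely under the prior, by a factor to which all of the stacked problems contribute. Privacy limits this factor.

\begin{lemma}
\label{lem:blocks}
Let $M$ be as in Theorem~\ref{thm:lower}. Suppose that integers $0=n_0<n_1<\cdots<n_J\le d$ and $i_1,\ldots,i_J\in[k]$ satisfy $10n_{j-1}\le i_j$ and $n_j-n_{j-1}>32i_j$ for all $j$. Then
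\[
\eps\ge\frac18\sum_{j=1}^J\frac{i_j}{\tau_{i_j}}\ln\frac{n_j-n_{j-1}}{32i_j}.
\]
\end{lemma}
\begin{proof}
\textbf{The counts}: Let $\mathrm{Geo}(\lambda)$ be the distribution on $\Z$ with mass proportional to $e^{-\lambda|z|}$. For an integer $h\ge1$, it has mass $e^{-\lambda h}/(1+e^{-\lambda})\ge e^{-\lambda h}/2$ on $[h,\infty)$.

For $j\in[J]$, block $j$ consists of items $n_{j-1}+1,\ldots,n_j$. Any remaining items form block $J+1$. Set
\[
h_j=\lfloor\tau_{i_j}\rfloor+1\le2\tau_{i_j},\qquad\lambda_j=\frac1{h_j}\ln\frac{n_j-n_{j-1}}{32i_j},
\]
and $\lambda_{J+1}=1$. For an item $a$ in block $j$, let $X_a=B_j+Z_a$, where the $Z_a\sim\mathrm{Geo}(\lambda_j)$ are independent and the integers $B_1>\cdots>B_{J+1}$ are chosen below. Let $\pi$ be the distribution of $X$ on $\Z^d$.

\textbf{The dataset}: Since $M$ may use more than the counts, we average over datasets with given counts, in the spirit of the reduction to oblivious mechanisms in~\cite{BDKT12}. Fix $\gamma>0$ and an integer $B$. For each $u\in\{0,1\}^d$ with at least two ones, let $W_u$ be $B$ plus an independent draw from $\mathrm{Geo}(\gamma)$. For $x\in\Z^d$, the dataset $D(x,W)$ contains $W_u$ users of each such type $u$, and $x_a-\sum_uW_uu_a$ users who vote only for $a$. Negative multiplicities are replaced by zero. If there are none, the count vector is $x$.

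Choose $B$, then $B_{J+1}$, and then the differences $B_j-B_{j+1}$ large enough that the following event $E_0$ has probability at least $0.99$: no multiplicity in $D(X,W)$ is negative, and for each $j\in[J]$, all items in blocks after $j$ have $X_a\le B_j$.

Let $P(S\mid x)=\E_W\,\Prob[M(D(x,W))=S]$. We claim that
\begin{equation}
\label{eq:shift}
P(S\mid x-v)\ge e^{-\eps-\gamma}P(S\mid x)\qquad\text{for all }x\in\Z^d\text{ and }v\in\{0,1\}^d.
\end{equation}
If $v$ has at most one nonzero entry, then $D(x-v,W)$ and $D(x,W)$ are equal or neighbors. Otherwise, let $W'$ be $W$ with $W_v$ decreased by $1$. Then $D(x-v,W')$ and $D(x,W)$ are equal or neighbors, and $W\mapsto W'$ is a bijection that changes probabilities by a factor of at most $e^\gamma$. This proves~\eqref{eq:shift}.

\textbf{A consequence of privacy}: Define $v(S)\in\{0,1\}^d$ by setting $v(S)_a=1$ exactly when $a$ is in a block $j\le J$ and appears among the first $i_j$ entries of $S$. Let $S=M(D(X,W))$. By~\eqref{eq:shift},
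\[
\E\left[\frac{\pi(X-v(S))}{\pi(X)}\right]=\sum_{S,x}\pi(x-v(S))P(S\mid x)
\le e^{\eps+\gamma}\sum_{S,x}\pi(x-v(S))P(S\mid x-v(S))=e^{\eps+\gamma}.
\]
The logarithm of the ratio on the left is $\sum_{j\le J}\lambda_jY_j$. Here $Y_j$ is a sum over the items $a$ of block $j$ with $v(S)_a=1$, where $a$ contributes $+1$ if $Z_a\ge1$ and $-1$ otherwise. Jensen's inequality gives
\begin{equation}
\label{eq:score}
\sum_{j=1}^J\lambda_j\E[Y_j]\le\eps+\gamma.
\end{equation}

\textbf{A consequence of accuracy}: The number of items in block $j$ with $Z_a\ge h_j$ is binomial with mean at least $16i_j$. By Chebyshev's inequality, it is less than $i_j$ with probability at most $16/225$. Let $E_j$ be the event that this number is at least $i_j$ and $E_0$ holds. Then $\Prob[E_j]\ge0.9$, and $E_j$ depends only on $(X,W)$.

On $E_j$, let $G_j$ be the number of ranks $i\le i_j$ with $\err_i\le\tau_i$. Off $E_j$, let $G_j=0$. The accuracy of $M$ gives $\E[G_j]\ge0.9\cdot0.75\,i_j$. Every rank counted by $G_j$ has
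\[
X_{s_i}\ge c_{i_j}-\tau_{i_j}\ge B_j+h_j-\tau_{i_j}>B_j.
\]
Its item either is one of the $n_{j-1}$ items in earlier blocks or contributes $+1$ to $Y_j$. Each of the other $i_j-G_j$ ranks contributes at least $-1$. Hence $Y_j\ge2G_j-i_j-n_{j-1}$, and
\[
\E[Y_j]\ge(1.35-1-0.1)\,i_j=i_j/4.
\]
Substitute this in~\eqref{eq:score}, use $h_j\le2\tau_{i_j}$, and let $\gamma\to0$.
\end{proof}

To deduce Theorem~\ref{thm:lower}, we start a new block each time $w$ grows by a large constant factor. The calculation is in Appendix~\ref{sec:lower-proof}.

\section{Comparisons}
\label{sec:compare}

\subsection{Mechanisms That Know $k$}

\begin{corollary}
\label{cor:linear}
For $\eps\le1$, there is an $\eps$-DP mechanism that ranks all $d$ items such that, for every dataset and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
|c_i-x_{s_i}|=O\left(\frac{i\log(d)+\log(1/\beta)}{\eps}\right)\qquad\text{for all }i\in[d].
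\]
\end{corollary}
\begin{proof}
The profile $\tau_i=CH_d\,i/\eps$ has $w(n)=\eps/(CH_d)$ for all $n$, so $K=\eps/C$. Apply Theorem~\ref{thm:upper}.
\end{proof}

To compare with the optimum for each length, assume that $\eps\le1/3$. The condition $\tau_1\ge1$ is then no restriction. A smaller tolerance would require finding the top item exactly, and comparing the empty dataset with the $d$ datasets that hold a single vote would give $3d/4\le e^\eps$, which is false.

A constant profile with tolerance $\tau_1$ has cost $k(1+H_d-H_k)/\tau_1$. Our theorems thus recover $\Theta(k\ln(ed/k)/\eps)$ as the optimal error for a known $k$. The next result gives the price of approaching this error for all lengths at once.

\begin{corollary}
\label{cor:price}
Let $\eps\le1/3$. Let $\alpha^*$ be the infimum of the $\alpha$ for which some $\eps$-DP mechanism has the following property: for every dataset and every $m\le k$, with probability at least $3/4$, its prefix of length $m$ has $\ell_\infty$ error at most $\alpha m\ln(ed/m)/\eps$. Then
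\[
\alpha^*=\Theta\left(1+\ln\frac{\ln(ed)}{\ln(ed/k)}\right).
\]
The same holds for signed maximum error and for $m$-relative error. In particular, $\alpha^*=\Theta(1)$ for $k\le d^{0.99}$, and $\alpha^*=\Theta(\log\log(d))$ for $k=d\to\infty$.
\end{corollary}
\begin{proof}
The tolerances $\tau_i=\alpha i\ln(ed/i)/\eps$ are nondecreasing, and so is $i/\tau_i$. Hence $K(\tau)=\eps\Phi/\alpha$, where
\[
\Phi=\sum_{n=1}^k\frac1{n\ln(ed/n)}+\frac{H_d-H_k}{\ln(ed/k)}.
\]
For each of the three errors, Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\alpha^*=\Theta(\Phi)$. The summand is decreasing and at most $1$, so the sum lies between $I$ and $I+1$, where
\[
I=\int_1^k\frac{dy}{y\ln(ed/y)}=\ln\frac{\ln(ed)}{\ln(ed/k)}.
\]
The second term of $\Phi$ lies in $[0,1]$, and $\Phi\ge H_d/\ln(ed)\ge1/2$. Thus $\Phi=\Theta(1+I)$.
\end{proof}

\subsection{Peeling With Fixed Budgets}

No choice of subroutines lets peeling or doubling reach Corollary~\ref{cor:linear} with budgets set in advance. The proof, in Appendix~\ref{sec:peeling-proof}, is a packing argument for each round.

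\begin{proposition}
\label{prop:peeling}
Let $d\ge16$, $2\le k\le\sqrt d$, and $\eps\le1\le\alpha$. Suppose that a mechanism extends its output in rounds ending at fixed lengths $1=k_1<\cdots<k_J=k$, where $k_j\le2k_{j-1}$. Suppose that round $j$ is $\eps_j$-DP given the prefix chosen so far, for fixed budgets with $\sum_j\eps_j\le\eps$. If on every dataset, with probability at least $3/4$, $\err_i\le\alpha i\ln(d)/\eps$ for all $i$, then $\alpha\ge\ln(k)/16$.
\end{proposition}

\section{Conclusion}

We characterized, up to constants, the nondecreasing error profiles that pure DP top-$k$ selection can attain, and gave an efficient mechanism that attains them. A single private ranking can serve readers of every list length with a constant loss for lengths up to $d^{0.99}$, and with an unavoidable $\Theta(\log\log(d))$ loss overall. We leave open the corresponding characterization for approximate DP, and whether the lower bound holds with only polynomially many users. It would also be useful to learn how \sjoint{} performs on real data with offsets smaller than our analysis requires.

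\appendix

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}
\label{sec:lower-proof}

\begin{proof}
Let $i_1=1$. Given $i_j$, let $i_{j+1}$ be the least $n\le d$ with $w(n)\ge1000w(i_j)$. If there is none, set $J=j$ and $i_{J+1}=d+1$. For $j\le J$, either $i_j=1$ or $w$ strictly increases at $i_j$. In both cases, $i_j\le k$ and $w(i_j)=i_j/\tau_{i_j}$. Define
\[
\rho_j=i_{j+1}/i_j\qquad\text{and}\qquad a_j=w(i_j)(1+\ln\rho_j).
\]
Since $w(n)<1000w(i_j)$ for $i_j\le n<i_{j+1}$, we have $K\le1000\sum_{j\le J}a_j$.

Because $w(n)/n$ is nonincreasing, $\rho_j\ge1000$ for every $j<J$. Let $J'=J$ if also $\rho_J\ge1000$, and let $J'=J-1$ otherwise. Set $n_j=\lfloor i_{j+1}/10\rfloor$ for $0\le j\le J'$. Then $n_0=0$ and $n_{J'}\le d$. For $j\in[J']$, we have $10n_{j-1}\le i_j$ and
\[
n_j-n_{j-1}\ge\frac{i_{j+1}-i_j}{10}-1\ge\frac{i_{j+1}}{11}>32i_j.
\]
Moreover, $\ln(\rho/352)\ge(1+\ln\rho)/8$ for all $\rho\ge1000$. Lemma~\ref{lem:blocks} therefore gives
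\[
\sum_{j\le J'}a_j\le64\eps.
\]

It remains to bound $a_J$ when $\rho_J<1000$. If $J\ge2$, then $w(i_J)\le2w(i_J-1)<2000w(i_{J-1})$ and $\rho_J<\rho_{J-1}$. Hence $a_J\le2000a_{J-1}=O(\eps)$.

If $J=1$, then $a_1\le8/\tau_1$. Let $h=\lfloor\tau_1\rfloor+1$, and consider the dataset of $h$ users who vote only for item $1$ and the dataset of $h$ users who vote only for item $2$. The event $s_1=1$ has probability at least $3/4$ on the first and at most $1/4$ on the second. Group privacy gives $e^{2h\eps}\ge3$, so $1/\tau_1\le4\eps$ and $a_1\le32\eps$. In all cases, $K=O(\eps)$.
\end{proof}

\section{Proof of the Bound for Fixed Budgets (Proposition~\ref{prop:peeling})}
\label{sec:peeling-proof}

\begin{proof}
Fix a round $j\ge2$. Let $p=k_{j-1}$, $m=k_j-p$, and
\[
h=\lfloor\alpha k_j\ln(d)/\eps\rfloor+1\le2\alpha k_j\ln(d)/\eps.
\]
Let $D_0$ give each item $a\le p$ the count $(p-a+2)h$, and give all other items the count zero. For each set $A$ of $m$ of these other items, form $D_A$ by adding $h$ users who vote for exactly $A$.

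On $D_A$, the error bounds force the output to begin with $(1,\ldots,p)$ and to continue with the items of $A$. Given this prefix, round $j$ therefore selects $A$ with probability at least $3/4$ on $D_A$, and with probability at least $\frac34e^{-h\eps_j}$ on $D_0$. Summing over $A$ gives
\[
e^{h\eps_j}\ge\frac34\binom{d-p}{m}\ge\frac34\big(\sqrt d-1\big)^m\ge d^{m/4},
\]
where we used $p,m\le\sqrt d$ and $d\ge16$. Since $k_j\le2k_{j-1}$,
\[
\eps_j\ge\frac{\eps}{8\alpha}\cdot\frac{m}{k_j}\ge\frac{\eps}{16\alpha}\cdot\frac{m}{k_{j-1}}\ge\frac{\eps}{16\alpha}\ln\frac{k_j}{k_{j-1}}.
\]
Summing over $j\ge2$ yields $\eps\ge\eps\ln(k)/(16\alpha)$.
\end{proof}

\end{document}
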